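# Perfect Product Slice Sampling at the Fourth Root of the Rejection Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a density, relative to a probability measure, that is a product of $k$ factors with values in $(0,1]$, none of them constant on a set of positive measure. Suppose that rejection sampling with envelope 1 needs at most $R$ trials on average. We show that a perfect sample can be obtained from an expected $O(R^{1/4}(1+\log R)^5)$ horizontal updates of the product slice sampler, whatever the value of $k$. Neither monotonicity nor knowledge of $R$ is required. When the factors are accessible only through horizontal updates and point evaluations, the exponent $1/4$ cannot be lowered, even for approximate sampling. In this model the optimal worst-case cost of a perfect sample is $R^{1/4+o(1)}$ precisely when $k/\log R\to\infty$, and $R^{o(1)}$ precisely when $k/\log R\to0$.

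Keywords: Auxiliary variables; Bernoulli factory; Branching process; Lower bounds; Perfect simulation; Product slice sampler; Rejection sampling.

## 1 Introduction

This paper determines how much perfect simulation can gain, in the worst case, from the ability to sample on the slices of a density.

The product slice sampler attaches one auxiliary variable to each factor of a target $\pi=\pi_1\cdots\pi_k$. Its main step, the horizontal update, draws from the reference measure restricted to the set where every factor exceeds its auxiliary variable. The method goes back to Swendsen and Wang [17] and Edwards and Sokal [4]; for statistical applications see [3].

Mira, Møller and Roberts [12] combined slice sampling with coupling from the past (CFTP) [14]. For one bounded factor and a finite reference measure, they obtained a perfect sampler that needs nothing beyond horizontal updates. For several factors they treated a class of attractive random fields, and left open the construction of a suitable coupling in general [12, Section 6.1].

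We take the horizontal update as the unit of cost and allow any algorithm, whether or not it couples Markov chains. Assume that the reference measure is a probability measure, that $0<\pi_i\le1$, that no factor is constant on a set of positive measure, and that $\pi$ has integral at least $1/R$. Put $\ell=(\log R)/k$. Theorem 1 gives a perfect sampler with expected cost at most

$$C(1+\log R)^5\,\min\left\{R^{1/4},\ \Big(e+\frac{\ell}{\log(1+\ell)}\Big)^k\right\}.$$

Theorem 2 concerns samplers that see the factors only through horizontal updates and evaluations. Even if allowed an error of $1/4$ in total variation, such a sampler has worst-case expected cost at least

$$\frac1{200}\max\left\{R^{1/4-C\sqrt\ell},\ \Big(\frac{\ell}{e\log(1+\ell)}\Big)^k\right\}-1. \tag{1}$$

Here and below, $C$ and the constants in $O(\cdot)$ are absolute. A cost of order $R^{1/4}$ is forced even on a target whose product slice sampler converges in $O(\log\log R)$ iterations (Example 2).

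As far as we know, the best earlier bound valid for all such targets and all $k$ was the cost $R$ of rejection sampling. CFTP applied to the slice sampler does not improve on this in the worst case (Example 1).

The closest earlier algorithms are those of Andrieu, Chopin, Doucet and Rubenthaler [2] and of Lee, Doucet and Łatuszyński [11], both for Feynman–Kac laws. The first uses branching processes regrown around a given path, and comes without a general complexity bound. The second uses Bernoulli factories [10, 13] and needs a known minorisation constant. Reductions from approximate to perfect sampling [6] likewise presuppose a convergence guarantee.

We borrow the regrowing device from [2], the use of a Bernoulli factory to remove a bias from [11], and the Poisson structure of nested slices from [9, 16]. Guiding a search through a tree by approximate weights is an old idea [1, 15], and so is proving a lower bound by hiding a mode (see [7] for a recent instance). What is new here is a choice of random slices and weights that Hölder's inequality controls for every target, together with examples showing that the resulting exponent is optimal.

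Section 2 fixes the setting, and Section 3 prepares two auxiliary coins. The sampler is built in Section 4 and the lower bounds are proved in Section 5. Consequences and examples follow in Section 6, and open points in Section 7.

## 2 Product Slice Sampler

Let $\mu$ be a probability measure on $\mathcal X$, and let

$$\pi(x)=\prod_{i=1}^k\pi_i(x),\qquad 0<\pi_i\le1,\qquad Z=\int\pi\,d\mu .$$

The target distribution is $\nu_\pi(dx)=\pi(x)\mu(dx)/Z$. Drawing $x$ from $\mu$ and accepting it with probability $\pi(x)$ takes $1/Z$ trials on average.

For a vector of *levels* $u\in[0,1]^k$ write

$$A(u)=\{x:\pi_i(x)>u_i\text{ for all }i\},\qquad Q(u)=\mu(A(u)).$$

A *horizontal update* at $u$ returns an independent draw $X$ from $\mu(\cdot\mid A(u))$, along with $\pi_1(X),\dots,\pi_k(X)$. If $Q(u)=0$, it reports that fact. Since $\int \mathbf 1[x\in A(u)]\,du=\pi(x)$, we have the usual auxiliary variable identity:

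$$\text{if $u$ has density $Q(u)/Z$, a horizontal update at $u$ has law $\nu_\pi$.} \tag{2}$$

A *call* is a horizontal update or an evaluation of all the factors at a chosen point. A *sampler* is a randomised algorithm that learns about the factors only through calls, which it may choose adaptively. Its *cost* is the number of calls. Uniform random variables and real arithmetic are free.

We call the target *plateau-free* if $\mu(\pi_i=c)=0$ for all $i$ and $c$. For $R>1$, let $\mathcal C(k,R)$ be the class of plateau-free targets with $k$ factors and $Z\ge1/R$. Throughout, $\ell=(\log R)/k$.

**Example 1: the cost of CFTP.** Let $k=1$, let $\mu$ be uniform on $(0,1)$, and fix $0<\epsilon\le1/2$. Put $\pi(x)=1-x/2$ for $x<\epsilon$ and $\pi(x)=\epsilon(1-x/2)$ otherwise. Then $\epsilon/2\le Z\le2\epsilon$ and $\nu_\pi([\epsilon,1))\ge1/8$. The slice sampler can leave $(0,\epsilon)$ only when its level falls below $\epsilon$, which has probability at most $2\epsilon$ per iteration. Its convergence time, and hence the expected coalescence time of any CFTP scheme for this chain, is therefore at least of order $1/Z$.

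## 3 Two Coins

A *$p$-coin* is a procedure that returns heads with probability $p$, independently at each use. We shall often multiply the expected number of uses of a procedure by its expected cost. Wald's identity justifies this, because the decision to use a procedure is always made before its randomness is drawn.

The first coin uses a nested sequence of slices, as in [9, 12, 16]. It is the only part of our construction that needs the absence of plateaus.

**Lemma 1.** *Suppose the target is plateau-free. Let $u\le v$ coordinatewise, $Q(u)>0$ and $0<\alpha\le1$. Then a $(Q(v)/Q(u))^\alpha$-coin can be simulated with at most $1/\alpha$ horizontal updates on average.*

*Proof.* We may assume $u\ne v$. Put $w(t)=u+t(v-u)$ and, for $x\in A(u)$,

$$\tau(x)=\min_{i:\,v_i>u_i}\frac{\pi_i(x)-u_i}{v_i-u_i}.$$

For $0\le t\le1$ we have $x\in A(w(t))$ if and only if $\tau(x)>t$. Starting from $t=0$, repeat the following.

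1. Draw $X$ by a horizontal update at $w(t)$, and replace $t$ by $\tau(X)$.
2. If $t>1$, return heads. Otherwise return tails with probability $\alpha$.

The expected number of rounds is at most $1/\alpha$.

Let $G(t)=\mu(\tau>t\mid A(u))$, so that $G(1)=Q(v)/Q(u)$. The function $G$ is continuous because there are no plateaus. Each round therefore multiplies $G(t)$ by an independent uniform variable, and the successive values of $-\log G(t)$ are the points of a unit Poisson process. If the option of returning tails is ignored, the number $N$ of rounds ending with $t\le1$ is thus Poisson with mean $-\log G(1)$, and is infinite if $G(1)=0$. The probability of heads is $E(1-\alpha)^N=G(1)^\alpha$. □

The second coin divides one unknown probability by another. Such constructions are known [5, 13]; we include a short derivation of the version we need. It rests on Theorem 1 of Huber [8]: if $K>1$ and $0<\epsilon<1$ are given and $0\le Kp\le1-\epsilon$, then a $Kp$-coin can be simulated from at most $9.5K/\epsilon$ tosses of a $p$-coin on average, without knowing $p$.

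**Lemma 2.** *Given a $g$-coin and an $s$-coin, with $s>0$ and $0\le g\le s/2$ both unknown, a $(g/s)$-coin can be simulated from at most $228/s$ tosses on average.*

*Proof.* Repeatedly toss one of the two coins, chosen at random, until heads appears. This takes at most $2/s$ tosses on average, and the last coin tossed is the $g$-coin with probability $p=g/(g+s)\le1/3$. By Huber's theorem, at most 57 such experiments on average give a $2p$-coin.

Draw $J$ with $P(J=j)=2^{-j}$, $j\ge1$, and return heads if $J$ tosses of the $2p$-coin all give heads. This has probability $\sum_{j\ge1}p^j=g/s$. As $EJ=2$, the expected number of tosses is at most $2\cdot57\cdot2/s$. □

## 4 A Branching Perfect Sampler

Fix a target in $\mathcal C(k,R)$. By (2), it is enough to generate levels with density $Q/Z$. We raise the levels gradually from 0 along the branches of a tree, and prune branches according to the size of their slices.

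### 4.1 Tempered slices

For $0<\theta\le1$, let $U^{(\theta)}$ have independent coordinates with $P(U_i^{(\theta)}\le c)=c^\theta$ for $0\le c\le1$. Then

$$P\big(x\in A(U^{(\theta)})\big)=\pi(x)^\theta. \tag{3}$$

The size of our tree will be governed by

$$M(\theta)=Z^{-\theta}\,E\big[Q(U^{(\theta)})^\theta\big],\qquad M=\sup_{0\le\theta\le1}M(\theta),$$

where $M(0)=1$. Note that $M(1)=1$ too. By (3) and two applications of Jensen's inequality,

$$M(\theta)\le Z^{-\theta}\Big(\int\pi^\theta d\mu\Big)^\theta\le Z^{-\theta+\theta^2}\le R^{1/4}.$$

This is the source of the fourth root. The next lemma refines it by taking $k$ into account. Put

$$\rho(\ell)=\max_{0\le\theta\le1}\ \theta(1-\theta)\Big(1-\frac{\theta^2\ell}{4+2\ell}\Big).$$

This function is non-increasing, and $\rho(\ell)<1/4$ for every $\ell>0$.

**Lemma 3.** $M\le\min\left\{R^{\rho(\ell)},\ \big(e+\ell/\log(1+\ell)\big)^k\right\}$.

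*Proof.* Let $0<\theta,\beta<1$. Hölder's inequality and Fubini's theorem give

$$
\begin{aligned}
E\big[Q(U^{(\theta)})^\theta\big]
&=\theta^k\int\Big(Q(u)\prod_i u_i^{-\beta}\Big)^\theta\Big(\prod_i u_i^{\beta\theta/(1-\theta)-1}\Big)^{1-\theta}du\\
&\le\theta^k\Big((1-\beta)^{-k}\int\pi^{1-\beta}d\mu\Big)^\theta\Big(\frac{1-\theta}{\beta\theta}\Big)^{k(1-\theta)} .
\end{aligned}
$$

Since $\int\pi^{1-\beta}d\mu\le Z^{1-\beta}$ and $1/Z\le R$,

$$\frac{\log M(\theta)}k\le\theta\beta\ell+\theta\log\frac\theta{1-\beta}+(1-\theta)\log\frac{1-\theta}\beta. \tag{4}$$

First take $\beta=(1-\theta)(1-b\theta^2)$ with $b=\ell/(2+\ell)$. By $\log y\le y-1$, the last two terms of (4) add up to at most

$$\frac{(1-\beta-\theta)^2}{\beta(1-\beta)}\le\frac{b^2\theta^3(1-\theta)}{1-b}=\frac{b\,\theta^3(1-\theta)\ell}{2}.$$

The right side of (4) is then at most $\theta(1-\theta)(1-b\theta^2/2)\ell\le\rho(\ell)\ell$.

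Next take $\beta=(1-\theta)/(1+\theta\ell)$. Then $\theta\beta\ell\le1$, and (4) yields

$$M(\theta)^{1/k}\le e\,(1+\theta\ell)(1+\ell)^{-\theta}\le e+\frac{\ell}{\log(1+\ell)},$$

where the last step uses $ye^{-y}\le1/e$. □

### 4.2 A tree of slices

Fix an integer $n\ge1$ and put

$$\lambda=2^nZ,\qquad\Lambda=\max\{1,\lambda\}.$$

A *tree of depth $n$* is grown as follows.

1. The root, at depth 0, is alive and has levels $0$.
2. A live vertex at depth $j<n$ with levels $u$ has two children, generated independently. A child has levels $v=u\vee\xi$, the coordinatewise maximum of $u$ and a fresh copy $\xi$ of $U^{(1/n)}$. The child is alive with probability
$$\frac{Q(v)^{(j+1)/n}}{Q(u)^{j/n}}=\Big(\frac{Q(v)}{Q(u)}\Big)^{(j+1)/n}\Big(\frac{Q(u)}{Q(0)}\Big)^{1/n}. \tag{5}$$
3. Each live vertex at depth $n$ is *marked* independently with probability $1/n$.

Here $Q(0)=1$, and live vertices have $Q>0$ almost surely. By Lemma 1, the decision in (5) costs at most $2n$ calls on average.

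Without pruning, the levels along a fixed branch form a Markov chain $U_0=0,U_1,\dots,U_n$, in which $U_j$ is distributed as $U^{(j/n)}$. The probabilities (5) telescope. Hence, given these levels, the vertex at depth $j$ is alive with probability $Q(U_j)^{j/n}$.

Let $T$ be the expected cost of growing the tree. Let $m_j(u)$ be the expected number of live descendants at depth $n$ of a live vertex at depth $j$ with levels $u$.

**Lemma 4.** *We have $T\le4n^2\Lambda M$. Moreover, $m_j(u)\le\Lambda$ whenever $Q(u)>0$.*

*Proof.* Write $\theta=j/n$. The expected number of live vertices at depth $j$ is $2^jE[Q(U_j)^\theta]=\lambda^\theta M(\theta)\le\Lambda M$. Each live vertex at depth $j<n$ costs at most $4n$ on average, which gives the first claim.

By (3), (5) and Hölder's inequality,

$$m_j(u)=2^{n-j}\,Q(u)^{-\theta}\int_{A(u)}\pi^{1-\theta}d\mu\le2^{n-j}Z^{1-\theta}=\lambda^{1-\theta}\le\Lambda.\qquad\square$$

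The bound on $m_j(u)$ holds for every $u$, however unlikely. This uniformity is what makes perfect sampling possible.

If the tree has marked vertices, we select one of them uniformly and record its *path* $\omega=(u_0,\dots,u_n)$. Define a measure on paths by

$$\Gamma(d\omega)=\frac{2^n}{n}\,Q(u_n)\,P\big((U_0,\dots,U_n)\in d\omega\big).$$

Since $U_n$ is uniform on $[0,1]^k$, the total mass of $\Gamma$ is $\lambda/n$. After normalisation, $u_n$ has the desired density $Q/Z$ under $\Gamma$.

The selected path is biased relative to $\Gamma$, because marked vertices compete with one another. To describe the bias, fix $\omega$ with $Q(u_n)>0$. For each $j<n$, independently generate *one* child of a live vertex at depth $j$ with levels $u_j$, together with all its descendants and marks. Let $K_\omega$ be the total number of marks in these $n$ side trees, and put

$$s(\omega)=E\,\frac1{1+K_\omega}.$$

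An $s(\omega)$-coin is obtained by growing the side trees and returning heads with probability $1/(1+K_\omega)$. Let $d(\omega)$ be its expected cost.

**Lemma 5.** *The selected path has the sub-probability law $s(\omega)\Gamma(d\omega)$. Furthermore,*

$$s(\omega)\ge\frac2{3\Lambda},\qquad\int d(\omega)\,\Gamma(d\omega)\le\frac{\Lambda T}2 .$$

*Proof.* Consider one of the $2^n$ branches. Given its path $\omega$, its last vertex is marked with probability $Q(u_n)/n$. Given this event too, the parts of the tree hanging off the branch are distributed as the side trees, so the vertex is selected with probability $s(\omega)$. Summing over branches proves the first claim.

By Lemma 4, $EK_\omega=\sum_{j<n}m_j(u_j)/(2n)\le\Lambda/2$. Jensen's inequality gives $s(\omega)\ge1/(1+\Lambda/2)\ge2/(3\Lambda)$.

Let $d_j(u)$ be the expected cost of growing all descendants of a live vertex at depth $j$ with levels $u$, and set $d_j=m_j=0$ where $Q=0$. Then $d(\omega)=\frac12\sum_{j<n}d_j(u_j)$. Conditioning on $U_j$,

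$$\int d_j(u_j)\,\Gamma(d\omega)=\frac{2^j}{n}\,E\big[Q(U_j)^{j/n}m_j(U_j)d_j(U_j)\big]\le\frac{\Lambda T}n .$$

The inequality holds because $m_j\le\Lambda$, while $2^jE[Q(U_j)^{j/n}d_j(U_j)]$ is the expected cost of the part of the tree beyond depth $j$. Summing over $j$ completes the proof. □

### 4.3 Removing the bias

We shall accept the selected path with probability $g/s(\omega)$, for a constant $g\le\frac12\inf s$. The lower bound on $s$ involves the unknown $Z$, so $g$ is itself supplied by a coin.

The *test at depth $n$* grows $36n^2$ independent trees, and is passed if at most $12n$ of them contain a mark. Let $p_n$ be the probability of passing, and put $g_n=p_n/3$. Running the test and an independent $1/3$-coin gives a $g_n$-coin.

**Lemma 6.** *We have $p_n\ge1-3\lambda$, and $p_n\le e^{-3n}$ if $\lambda>1$. For every $n$, $g_n\le s(\omega)/2$.*

*Proof.* By Lemma 5, the probability that a tree contains a mark lies between $2\lambda/(3n\Lambda)$ and $\lambda/n$. The number $Y$ of such trees in the test is binomial with mean at most $36n\lambda$, so Markov's inequality gives $1-p_n\le3\lambda$.

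If $\lambda>1$, then $EY\ge24n$, and the Chernoff bound $P(Y\le EY/2)\le e^{-EY/8}$ gives $p_n\le e^{-3n}$. Since $\lambda\le2^n$, we have $p_n\le1/\Lambda$ in all cases. Thus $g_n\le1/(3\Lambda)\le s(\omega)/2$. □

An *attempt at depth $n$* consists of three steps.

1. Grow a tree. If it has no mark, the attempt fails. Otherwise select a path $\omega$.
2. Toss a $(g_n/s(\omega))$-coin, using Lemma 2 with fresh tests and side trees. On tails the attempt fails.
3. Output the result of a horizontal update at $u_n$.

The accepted path has sub-probability law $g_n\Gamma$. Therefore, for every $n$, an attempt succeeds with probability $g_n\lambda/n$, and by (2) its output given success has law exactly $\nu_\pi$.

By Lemmas 2, 4 and 5, the expected cost of an attempt is at most

$$T+\int\frac{228}{s(\omega)}\big(d(\omega)+36n^2T\big)\,s(\omega)\,\Gamma(d\omega)+1=O(n^3\Lambda^2M). \tag{6}$$

**Perfect sampling algorithm.** Repeat the following *sweep*, with fresh randomness throughout, and stop at the first output.

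1. Draw $X$ by a horizontal update at $0$, and output it with probability $\pi(X)$.
2. For $n=1,2,\dots$, run the test at depth $n$. If it is not passed, end the sweep. If it is passed, make $n$ attempts at depth $n$ and go on to $n+1$.

The algorithm uses neither $R$ nor $Z$.

**Theorem 1.** *For every target in $\mathcal C(k,R)$, on any probability space $(\mathcal X,\mu)$, the algorithm terminates almost surely and its output has law $\nu_\pi$. The expected number of horizontal updates is at most*

$$C(1+\log R)^5\min\left\{R^{\rho(\ell)},\ \Big(e+\frac\ell{\log(1+\ell)}\Big)^k\right\}\le C(1+\log R)^5R^{1/4}.$$

*Proof.* We first show that a sweep produces an output with probability bounded below by an absolute constant. If $Z>1/16$, step 1 suffices. Otherwise choose $n_*\ge1$ with $1/16<2^{n_*}Z\le1/8$. By Lemma 6, the tests at depths $1,\dots,n_*$ are all passed with probability at least

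$$1-3\sum_{n\le n_*}2^nZ\ge\frac14,$$

and $g_{n_*}\ge5/24$. Each attempt at depth $n_*$ then succeeds with probability at least $5/(384n_*)$. So the sweep produces an output with probability at least $(1-e^{-5/384})/4$.

We next bound the cost of a sweep. By Lemma 4 and (6), the test and attempts at depth $n$ cost $O(n^4\Lambda^2M)$ on average, given that this depth is reached. Let $n_0\le1+\log_2R$ be the least $n\ge1$ with $2^nZ>1$. For $n<n_0$ we have $\Lambda=1$. At depth $n_0+j$ we have $\Lambda\le2^{j+1}$, and by Lemma 6 this depth is reached with probability at most $e^{-3j}$. Hence a sweep is almost surely finite, with expected cost

$$O\Big(M\sum_{n<n_0}n^4+M\sum_{j\ge0}(n_0+j)^4\,4^je^{-3j}\Big)=O(n_0^5M).$$

The expected number of sweeps is bounded, so termination and the cost bound follow from Wald's identity and Lemma 3.

Finally, consider any execution of step 1 or of an attempt. Given the past and given that it succeeds, its output has law $\nu_\pi$. Summing over which execution is the first to succeed shows that the output of the algorithm has law $\nu_\pi$. □

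## 5 Lower Bounds

In this section $\mu$ is Lebesgue measure on $\mathcal X=(0,1)^{k+1}$, with points $x=(x_0,\dots,x_k)$. We regard $x_0$ as lying on a circle of length one.

Call a sampler *$(k,R)$-valid* if its output is within total variation distance $1/4$ of $\nu_\pi$ for every target in $\mathcal C(k,R)$ with $\operatorname{ess\,sup}\pi=1$. The sampler may know $\mu$, $k$ and $R$. For these targets the rejection envelope 1 is the best constant envelope.

### 5.1 A hidden strip

Let $B$ and $S$ be bounded non-negative random variables. They will describe $-\log\pi_i$ on a background and on a hidden strip, respectively. Put $F(t)=P(B\le t)$ and $a=Ee^{-B}$, and assume $F(0)>0$. For $0<\gamma\le1$ define

$$\kappa=\sup_{t\ge0}E\left[\mathbf 1[S\le t]\Big(\frac{ae^S}{F(t)}\Big)^\gamma\right]. \tag{7}$$

Let $h$ be the quantile function of $B+V/k$, where $V$ is an independent uniform variable on $(0,1)$. The *background target* $\pi^0$ has factors

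$$\pi_i^0(x)=e^{-h(x_i)},\qquad i=1,\dots,k.$$

It is plateau-free, has essential supremum 1, and satisfies $a^k/e\le\int\pi^0d\mu\le a^k$.

**Lemma 7.** *If $ea^{-k}\le R$, then every $(k,R)$-valid sampler has expected cost at least $\kappa^{-k}/138-1$ on $\pi^0$.*

*Proof.* We construct a random target $\pi^1$ that is far from $\pi^0$ but answers calls in nearly the same way.

Let $S_1,\dots,S_k$ be independent copies of $S$, and put

$$\epsilon=23\,a^k\exp(S_1+\dots+S_k),\qquad\eta=23\,\kappa^k .$$

If $\epsilon\le1/2$, let $J$ be a uniformly placed arc of length $\epsilon$. Otherwise let $J$ be empty. On the strip $D=\{x:x_0\in J\}$ set

$$\pi_i^1(x)=\exp\big(-S_i-(1+x_i)/k\big),$$

and elsewhere set $\pi_i^1=\pi_i^0$.

If $J$ is non-empty, then $\int_D\pi^1d\mu\ge23e^{-2}a^k\ge3a^k$, and so $\nu_{\pi^1}(D)\ge3/4$. In either case $\pi^1$ belongs to $\mathcal C(k,R)$ and has essential supremum 1. Taking $t$ large in (7) gives $E\min\{1,\epsilon\}\le E\epsilon^\gamma\le\eta$. Consequently

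$$E|J|\le\eta,\qquad P(J=\emptyset)\le2\eta. \tag{8}$$

*One call.* We claim that, for any fixed call, the total variation distance between the answers under $\pi^0$ and $\pi^1$ has mean at most $3\eta$, the mean being over the choice of $\pi^1$.

For an evaluation at $x$, the answers differ only if $x_0\in J$, which has probability $E|J|\le\eta$.

For a horizontal update at $u$, put $t_i=-\log u_i-1/k$, allowing the value $\infty$. Write $Q^0$ and $Q^1$ for the measures of the two slices. Then $Q^0\ge\prod_iF(t_i)$, and the slice of $\pi^1$ can meet $D$ only if $S_i\le t_i$ for all $i$. If $Q^0=0$, then some $t_i$ is negative, so $Q^1=0$ and the answers agree.

Otherwise $Q^1\ge(1-|J|)Q^0\ge Q^0/2$. Conditionally on falling outside $D$, the two answers have the same law, including the reported factor values. The answer under $\pi^0$ falls in $D$ with probability $|J|$. The answer under $\pi^1$ does so with probability zero unless $S_i\le t_i$ for all $i$, and in that case with probability at most

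$$\min\Big\{1,\frac{2\epsilon}{\prod_iF(t_i)}\Big\}\le46\prod_i\Big(\frac{ae^{S_i}}{F(t_i)}\Big)^\gamma .$$

By independence and (7), this probability has mean at most $46\kappa^k=2\eta$. Together with (8), this proves the claim.

*The whole run.* Run the sampler on both targets with the same internal randomness, coupling the answers maximally for as long as they agree. Let $N$ be the cost of the run on $\pi^0$. The law of that run does not depend on $\pi^1$. By the claim, the probability that the first disagreement occurs at call $j$ is therefore at most $3\eta P(N\ge j)$. The two runs thus differ with probability at most $3\eta EN$.

The output on $\pi^0$ lies in $D$ with probability $E|J|\le\eta$. By validity and (8), the output on $\pi^1$ lies in $D$ with probability at least $(1-2\eta)/2$. Hence

$$\tfrac12-\eta\le\eta+3\eta EN,$$

which gives $EN\ge1/(6\eta)-1$. □

### 5.2 Many factors and few factors

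**Theorem 2.** *For all $k\ge1$ and $R>1$, every $(k,R)$-valid sampler has expected cost at least (1) on some target in $\mathcal C(k,R)$ with essential supremum 1.*

*Proof.* We apply Lemma 7 once for each term in (1).

*Many factors.* For small $\delta>0$, let $S$ equal $\delta$ with probability $\delta$ and 0 otherwise. Let $B$ be the maximum of two independent copies of $S$, and take $\gamma=1/2$. Since $F(t)^{1/2}=P(S\le t)$,

$$\kappa=a^{1/2}\sup_{t\ge0}E\big[e^{S/2}\mid S\le t\big]=a^{1/2}Ee^{S/2}.$$

Here $a=1-(2\delta-\delta^2)(1-e^{-\delta})$ and $Ee^{S/2}=1+\delta(e^{\delta/2}-1)$. Therefore

$$-\log a=2\delta^2+O(\delta^3),\qquad\log Ee^{S/2}=\tfrac12\delta^2+O(\delta^3),$$

and so $-\log\kappa=-\frac14\log a+O(\delta^3)$.

Suppose that $R>e$ and that $\ell$ is at most a small absolute constant $\ell_0$. We can then choose $\delta=O(\sqrt\ell)$ with $-k\log a=\log R-1$. This gives $ea^{-k}=R$ and

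$$\kappa^{-k}\ge\exp\Big(\frac{\log R-1}4-Ck\ell^{3/2}\Big)=e^{-1/4}R^{1/4-C\sqrt\ell}.$$

As $138e^{1/4}<200$, Lemma 7 gives the first bound. If $R\le e$ or $\ell>\ell_0$, that bound is negative once $C\ge1/(4\sqrt{\ell_0})$, and there is nothing to prove.

*Few factors.* If $\ell<e-1$, then $\ell/\log(1+\ell)\le1+\ell<e$, and the second bound is negative. Assume therefore that $\ell\ge e-1$.

Take $F(t)=\min\{1,e^{t-\ell}\}$ for $t\ge0$, let $S$ be uniform on $(0,\ell)$, and put $\gamma=1/\log(1+\ell)\le1$. Then

$$a=\int_0^\infty e^{-t}F(t)\,dt=(1+\ell)e^{-\ell},$$

so $ea^{-k}\le R$. The expectation in (7) is constant for $t\ge\ell$, and for $t\le\ell$ it equals

$$\frac1\ell\int_0^t\big((1+\ell)e^{y-t}\big)^\gamma dy\le\frac{(1+\ell)^\gamma}{\gamma\ell}=\frac{e\log(1+\ell)}\ell .$$

Lemma 7 now gives the second bound. □

## 6 Examples and extensions

Let $N(k,R)$ be the infimum of the worst-case expected cost over samplers that are perfect on $\mathcal C(k,R)$, with $(\mathcal X,\mu)$ as in Section 5. The upper bounds below hold on every probability space.

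**Corollary 1.** *Let $R\to\infty$, with $k$ allowed to depend on $R$.*

*(a) $N(k,R)=R^{1/4+o(1)}$ if and only if $k/\log R\to\infty$. If $k\ge(\log R)^3$, then eventually*

$$C^{-1}R^{1/4}\le N(k,R)\le C(\log R)^5R^{1/4}.$$

*(b) $N(k,R)=R^{o(1)}$ if and only if $k/\log R\to0$. If in addition $k\to\infty$, then $\log N(k,R)\sim k\log\ell$.*

*(c) For fixed $k$, eventually $(\log R)^{k-o(1)}\le N(k,R)\le(\log R)^{k+5}$.*

*Proof.* (a) If $\ell\to0$, Theorems 1 and 2 both give the exponent $1/4$. If $\ell\ge\ell_1>0$ along a subsequence, Theorem 1 gives an exponent of at most $\rho(\ell_1)<1/4$ there. If $k\ge(\log R)^3$, then $R^{\sqrt\ell}\le e$, which gives the displayed bounds.

(b) If $\ell\to\infty$, the two theorems give

$$(1-o(1))\,k\log\ell\le\log N(k,R)\le(1+o(1))\,k\log\ell+5\log\log R .$$

Here $k\log\ell=o(\log R)$. If also $k\to\infty$, then $\log\log R=\log k+\log\ell=o(k\log\ell)$.

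Conversely, suppose that $k\ge c\log R$ along a subsequence, for some $c>0$. For a sufficiently small fixed $b>0$, Theorem 2 gives $N(k,R)\ge N(k,R^b)\ge R^{b/8}/200-1$ along that subsequence.

(c) This is immediate from the two theorems. □

**Example 2: a rapidly coalescing chain does not help.** Let $R$ be large and $k=\lceil(\log R)^3\rceil$, and let $\pi^0$ be the background target used for many factors in Theorem 2. Each factor depends on its own coordinate and is at least $e^{-2}$. Apart from refreshing $x_0$, the product slice sampler consists of $k$ independent simple slice samplers.

Apply the monotone coupling of [12, Section 4] to each coordinate. Whenever the uniform variable in its vertical update is below $e^{-2}$, every slice is the whole interval and that coordinate coalesces. The whole chain thus coalesces in $O(\log k)=O(\log\log R)$ iterations on average.

Nevertheless, by Lemma 7, every $(k,R)$-valid sampler makes at least $C^{-1}R^{1/4}$ calls on average on this very target. The fast coupling relies on knowing the product structure, and fewer calls cannot exclude a hidden strip. Hence no extension of [12] that uses only calls and is valid on all of $\mathcal C(k,R)$ can have cost polynomial in $k$, $\log R$ and the convergence time of the chain.

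**Example 3: discrete targets with computable slices.** If $Q(u)$ can be computed, then (5) can be evaluated directly. Lemma 1 is no longer needed, and Theorem 1 holds with plateaus allowed, provided that evaluations of $Q$ are counted as calls. Theorem 2 makes no claim about this richer model.

This applies to the Swendsen–Wang factorisation of a ferromagnetic $q$-state Potts model on any finite graph $(V,E)$. Here $\mu$ is uniform on $\{1,\dots,q\}^V$, and the edge $i=\{j,l\}$ has factor $\exp(-\beta_i\mathbf 1[x_j\ne x_l])$ with $\beta_i>0$. For $u\in[0,1)^E$ we have $Q(u)=q^{c(u)-|V|}$, where $c(u)$ is the number of clusters formed by the edges with $u_i\ge e^{-\beta_i}$. The constant configurations give $Z\ge q^{1-|V|}$. A perfect sample therefore takes

$$O\big((1+|V|\log q)^5\,q^{|V|/4}\big)$$

cluster computations on average, for all coupling parameters. This illustrates the general bound; we do not claim that it is optimal for the Potts model.

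## 7 Conclusion and discussion

For bounded factors without plateaus, horizontal updates reduce the worst-case cost of perfect simulation from $R$ to $R^{1/4}$, up to logarithmic factors, and no monotone coupling is needed. With sufficiently many factors, no sampler based on horizontal updates and evaluations achieves a smaller exponent. Further gains must use additional information about the model, as the random field constructions of [12] do.

Three limitations should be kept in mind. First, we count an exact horizontal update as one operation, although it may be hard to implement. Second, $R$ refers to the envelope obtained by bounding each factor separately, and rejection sampling can be cheaper if a smaller bound on the product is known. This does not affect Theorem 2, where the envelope is sharp. Third, the constants and logarithmic factors in Theorem 1 are large, so the algorithm is not proposed for practical use in its present form.

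The correct power of $\log R$ remains open. So does the exponent of $N(k,R)$ when $k$ is a fixed multiple of $\log R$, which Corollary 1 shows to be bounded away from both 0 and $1/4$.
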